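# The Weakest Monotone Convexity Condition for Non-convex Non-separable Regularization with Subquadratic Seeds

Claude

*Autonomous unpublished manuscript*

## Abstract

The Convex Non-Convex (CNC) model of Lanza, Morigi, Selesnick and Sgallari subtracts from a convex regularizer, the seed, its generalized Moreau envelope with parameter matrix $B$. The resulting least-squares functional is convex if $\lambda B^{\mathsf T}B\preccurlyeq A^{\mathsf T}A$. This condition is known to be necessary for norms, but it is not necessary for other seeds. We determine the weakest convexity condition that is preserved when $B^{\mathsf T}B$ decreases. The result covers all seeds of subquadratic growth, with or without an added quadratic term, and all $B$ of effective rank at least two. For seminorms and for Huber and Charbonnier penalties the condition is an explicit matrix inequality. For Lipschitz seeds and almost every underdetermined $A$, it also characterizes the convexity of each individual functional with $\operatorname{null}A\subseteq\operatorname{null}B$. The same holds for all $A$ and $B$ when the seed is a Huber penalty composed with a surjective matrix. If that matrix is arbitrary, deciding the convexity of an individual functional is co-NP-hard.

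## 1 Introduction

Many restoration methods estimate an image $x\in\mathbb R^n$ from data $b\in\mathbb R^m$ by minimizing $\frac12\|Ax-b\|^2+\lambda\mathcal R(x)$. Here $A\in\mathbb R^{m\times n}$ models the acquisition, $\lambda>0$, and $\mathcal R$ is a convex regularizer, which we call the *seed*. Convex regularizers shrink large components of the solution. The CNC strategy, which goes back to [6], reduces this bias by means of a non-convex regularizer chosen so that the whole functional stays convex.

Extending the construction of Selesnick [13] for the $\ell_1$ norm, Lanza, Morigi, Selesnick and Sgallari [11] proposed the functional

$$\mathcal J_B(x)=\tfrac12\|Ax-b\|^2+\lambda\mathcal R_B(x),\qquad \mathcal R_B=\mathcal R-S_B, \tag{1}$$

where $B$ is a matrix of parameters and

$$S_B(x)=\inf_{v\in\mathbb R^n}\big\{\mathcal R(v)+\tfrac12\|B(x-v)\|^2\big\}. \tag{2}$$

Their main result [11, Proposition 8] states that $\mathcal J_B$ is convex if

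$$Q:=A^{\mathsf T}A-\lambda B^{\mathsf T}B\succcurlyeq0, \tag{3}$$

and strongly convex if $Q\succ0$. It also gives existence of minimizers under a null-space assumption.

Condition (3) makes no use of the seed. Abe, Yamagishi and Yamada [1] asked for the general convexity condition in a closely related model, and proved that their version of (3) is necessary when the seed is a norm [1, Proposition 1]. Yukawa, Kaneko, Suzuki and Yamada [15, Proposition 5] characterized, under an additional assumption, the convexity of the smooth part of a related functional. Sufficient conditions are available for other smoothing kernels [3, 16], for penalties defined by minimization [10] and for non-quadratic fidelity terms [14]. To our knowledge, no converse for the whole functional was known for general seeds, or even for the Huber penalty.

A bound such as (3) remains true when $B^{\mathsf T}B$ decreases. Any convexity condition with this monotonicity certifies the following property.

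**Definition 1.** *The functional $\mathcal J_B$ is* hereditarily convex *if $\mathcal J_{B'}$ is convex for every $B'$ with $B'^{\mathsf T}B'\preccurlyeq B^{\mathsf T}B$.*

Characterizing hereditary convexity therefore gives the best possible monotone replacement for (3). We obtain the following results.

- Let the seed be a convex quadratic, possibly zero, plus a convex function of subquadratic growth, and let $B$ have effective rank at least two. Theorem 1 characterizes hereditary convexity. For the usual seeds the criterion is $Q^\star\succcurlyeq0$, with an explicit matrix $Q^\star\succcurlyeq Q$ (Corollary 1).
- The same criterion characterizes the convexity of a *single* functional for Lipschitz seeds, almost every underdetermined $A$, and all $B$ with $\operatorname{null}A\subseteq\operatorname{null}B$. For Huber and Charbonnier penalties the restriction on $B$ can be dropped (Theorem 2).
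- For arbitrary $A$, it characterizes the convexity of a single functional for three families of seeds, including Huber penalties composed with a surjective matrix (Theorem 3).
- Unless P = NP, no polynomial-time criterion for a single functional covers Huber penalties composed with arbitrary matrices (Theorem 4).

Sufficiency of the criterion follows from classical convex analysis. The main contribution is necessity. The difficulty is that curvature of $\mathcal R$ can hide an excess of curvature in $S_B$. We show that a rank-one decrease of $B^{\mathsf T}B$ moves this excess to any point of an open cone, and a subquadratic function cannot hide it on a whole cone.

Section 2 lists the assumptions and the models they cover. Section 3 studies the curvature of $S_B$. The convexity conditions are derived in Section 4, and Section 5 treats a single parameter matrix. Section 6 concludes.

## 2 Related Models

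The norm $\|\cdot\|$ is Euclidean, $f^*$ is the convex conjugate of $f$, and $M^+$ is the pseudoinverse of $M$. We write

$$q_M(x)=\tfrac12x^{\mathsf T}Mx,\qquad \Delta_hf(x)=f(x+h)+f(x-h)-2f(x).$$

As in [11], we always assume:

A1) $\mathcal R\colon\mathbb R^n\to\mathbb R$ is convex and nonnegative, and $\mathcal R(0)=0$.

A2) $\mathcal R(x)=\Psi(Lx)$ for a matrix $L$ and a coercive function $\Psi$.

Our main theorem needs one more assumption, on the behavior at infinity.

A3) $\mathcal R=q_P+\mathcal R_0$, where $P\succcurlyeq0$, $\mathcal R_0$ is convex, and $\mathcal R_0(x)/\|x\|^2\to0$ as $\|x\|\to\infty$.

Every Lipschitz seed satisfies A3) with $P=0$. Throughout the paper we set

$$M=B^{\mathsf T}B,\qquad C=\lambda^{-1}A^{\mathsf T}A+P,\qquad U=\operatorname{range}B^{\mathsf T}\cap\operatorname{range}L^{\mathsf T},$$

and we call $\dim U$ the *effective rank* of $B$. For total variation (TV) it is at least $\operatorname{rank}B-1$. With this notation,

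$$\lambda^{-1}\mathcal J_B=q_C+\mathcal R_0-S_B+\text{an affine function}. \tag{4}$$

The criterion becomes a matrix inequality when the seed is most curved at the origin, in the following sense.

A4) $\mathcal R=\mathcal R_1+\mathcal R_2$, with both terms convex and nonnegative. The function $\mathcal R_1$ is constant along a subspace $Z$, and $\mathcal R_1(x)/\|x\|^2\to\infty$ as $x\to0$ in $Z^\perp$. For some $K\succcurlyeq0$, the function $q_K-\mathcal R_2$ is convex and is $o(\|x\|^2)$ as $x\to0$.

Under A4) we define the symmetric matrix $W$ by

$$d^{\mathsf T}Wd=\min_{y\in Z}\big\{y^{\mathsf T}Ky+\|B(d-y)\|^2\big\}. \tag{5}$$

If the columns of $Y$ span $Z$, then $W=M-MY\big(Y^{\mathsf T}(K+M)Y\big)^+Y^{\mathsf T}M\preccurlyeq M$. This construction combines the parallel sum with the shorted operator [4].

The following seeds satisfy A1)–A4). The matrices $L_i$ are nonzero blocks of rows of $L$.

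*Seminorms and powers.* These include the $\ell_1$, group and nuclear norms, both forms of TV, the convex Hessian Schatten regularizers, and $\sum_i\|L_ix\|^p$ for $1<p<2$. Here $P=K=0$ and $Z=\operatorname{null}L$.

*Smoothed penalties.* For $\delta>0$ let

$$\mathcal R(x)=\sum_i\phi(\|L_ix\|). \tag{6}$$

The function $\phi$ is either the Charbonnier function $\sqrt{\delta^2+t^2}-\delta$ or the Huber function $h_\delta$, which equals $t^2/(2\delta)$ for $|t|\leqslant\delta$ and $|t|-\delta/2$ otherwise. Smoothed isotropic and anisotropic TV have this form. Here $P=0$, $Z=\mathbb R^n$ and $K=L^{\mathsf T}L/\delta$.

*Elastic nets.* Adding $q_P$ to one of these seeds replaces $K$ by $K+P$ and appends the rows of $P^{1/2}$ to $L$.

## 3 Characterizing the curvature of the envelope

We begin with some standard facts.

**Lemma 1.** *(i) The functions $S_B$ and $q_M-S_B$ are convex and differentiable, $0\leqslant S_B\leqslant\mathcal R$, and $\nabla S_B(0)=0$. Moreover, $S_B$ is constant along $U^\perp=\operatorname{null}B+\operatorname{null}L$.*

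*(ii) If $\mathcal R_B(x)=0$, then $\mathcal R(x)=0$.*

*(iii) $S_B^*$ equals $\mathcal R^*+q_{M^+}$ on $U$ and $+\infty$ elsewhere. It is finite on a neighborhood of $0$ in $U$.*

*Proof.* The function $S_B$ is an infimal convolution of convex functions, and $q_M-S_B$ is a supremum of affine functions. Their sum is differentiable, so both are. The rest of (i) follows from (2).

For (ii), take $v=(1-\varepsilon)x$ in (2). This gives $\mathcal R_B(x)\geqslant\varepsilon\mathcal R(x)-\varepsilon^2q_M(x)$ for $0<\varepsilon<1$.

Finally, $S_B^*=\mathcal R^*+q_M^*$. The function $q_M^*$ equals $q_{M^+}$ on $\operatorname{range}M$ and is infinite elsewhere. By A2), $\mathcal R^*$ is infinite outside $\operatorname{range}L^{\mathsf T}$ and finite near $0$ in that subspace. □

**Lemma 2.** *If $q_C-S_B$ is convex and $M'=B'^{\mathsf T}B'\preccurlyeq M$, then $q_C-S_{B'}$ is convex.*

*Proof.* Let $\chi=q_{M'}^*-q_M^*$ on $\operatorname{range}M'$ and $\chi=+\infty$ elsewhere. This is a nonnegative quadratic form on a subspace, hence closed and convex. The infimal convolution $S_B\,\square\,\chi^*$ is finite and convex, and its conjugate is $S_B^*+\chi=S_{B'}^*$. It therefore equals $S_{B'}$, and

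$$q_C(x)-S_{B'}(x)=\sup_{y\in\operatorname{dom}\chi^*}\big\{q_C(x)-S_B(x-y)-\chi^*(y)\big\}.$$

Each function in braces is convex in $x$, because $q_C(x)-q_C(x-y)$ is affine. □

The next lemma is the key step. It concerns a point $x_0$ at which

$$S_B(x_0+y)=S_B(x_0)+u^{\mathsf T}y+q_H(y)+o(\|y\|^2) \tag{7}$$

for some $u\in\mathbb R^n$ and $H\succcurlyeq0$. It moves the curvature $H$ from $x_0$ to $x_0+z$, with a loss of rank at most one.

**Lemma 3.** *Assume (7), and let $z\in\mathbb R^n$ satisfy $\tau:=u^{\mathsf T}z>0$. There is a matrix $B_z$ with*

$$B_z^{\mathsf T}B_z=M-\frac{Mzz^{\mathsf T}M}{z^{\mathsf T}Mz+\tau}, \tag{8}$$

*and for every $d\in\mathbb R^n$,*

$$\lim_{s\to0}\frac{\Delta_{sd}S_{B_z}(x_0+z)}{s^2}=d^{\mathsf T}Hd-\frac{(d^{\mathsf T}Hz)^2}{z^{\mathsf T}Hz+\tau}. \tag{9}$$

*Proof.* The quadratic form of the matrix on the right of (8) is $y\mapsto\min_t\{\|B(y-tz)\|^2+\tau t^2\}$. It is nonnegative, so $B_z$ exists. Exchanging two infima gives

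$$S_{B_z}(x)=\min_{t\in\mathbb R}\big\{S_B(x-tz)+\tfrac\tau2t^2\big\}.$$

Put $D(y)=S_B(x_0+y)-S_B(x_0)-u^{\mathsf T}y\geqslant0$. Take $x=x_0+z+sd$ and replace $t$ by $1+t$. The terms linear in $t$ cancel because $\tau=u^{\mathsf T}z$, and we get

$$S_{B_z}(x_0+z+sd)=S_B(x_0)+\tfrac\tau2+s\,u^{\mathsf T}d+\min_t\big\{D(sd-tz)+\tfrac\tau2t^2\big\}.$$

The minimizing $t$ satisfies $\frac\tau2t^2\leqslant D(sd)=O(s^2)$. We may thus replace $D$ by $q_H$ with an error $o(s^2)$. The resulting minimum is $s^2/2$ times the right side of (9). □

To apply Lemma 3 we need points at which $H$ has large rank, and we find them through the conjugate. Let $g$ be the restriction of $S_B^*$ to $U$, and let $\Omega$ be the interior of its domain in $U$. By Alexandrov's theorem [8, Sections 6.3–6.4], at almost every $u\in\Omega$ there is an expansion

$$g(u+k)=g(u)+x_0^{\mathsf T}k+q_{\Sigma(u)}(k)+o(\|k\|^2),\qquad k\in U. \tag{10}$$

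Here $x_0\in U$, and $\Sigma(u)$ is symmetric with range in $U$. Moreover, the distributional Hessian of $g$ is a positive semidefinite matrix measure whose absolutely continuous part has density $\Sigma$. The following is a version of Crouzeix's formula [7].

**Lemma 4.** *If (10) holds, then $\operatorname{range}\Sigma(u)=U$, and (7) holds with $H=\Sigma(u)^+$.*

*Proof.* Let $D_g(k)=g(u+k)-g(u)-x_0^{\mathsf T}k$. By Lemma 1(iii), $D_g(k)\geqslant q_{M^+}(k)\geqslant c\|k\|^2$ on $U$ for some $c>0$. This proves the first claim. Since $S_B=S_B^{**}$,

$$S_B(x_0+y)=S_B(x_0)+u^{\mathsf T}y+\sup_{k\in U}\big\{y^{\mathsf T}k-D_g(k)\big\}.$$

Only vectors with $\|k\|\leqslant\|y\|/c$ matter in the supremum. By (10), it equals $q_{\Sigma(u)^+}(y)+o(\|y\|^2)$. □

Under A4), the largest curvature of $S_B$ is given by (5).

**Proposition 1.** *Under A4), the function $q_W-S_B$ is convex, and $S_B(td)/t^2\to q_W(d)$ as $t\downarrow0$, for every $d$.*

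*Proof.* Let $X$ be the orthogonal complement of $Z\cap\operatorname{null}K\cap\operatorname{null}B$. Fix $d$. Problem (5) has exactly one solution $y$ in $X$. For all $x$ and $v$, the trial points $v\pm y$ in (2) give

$$S_B(x+d)+S_B(x-d)\leqslant2\mathcal R(v)+\|B(x-v)\|^2+y^{\mathsf T}Ky+\|B(d-y)\|^2.$$

Taking the infimum over $v$ yields $\Delta_dS_B(x)\leqslant d^{\mathsf T}Wd$. Thus $q_W-S_B$ is convex.

For the limit, put $F_t(v)=t^{-2}\mathcal R(tv)+\frac12\|B(d-v)\|^2$, so that $\inf F_t=S_B(td)/t^2$. Assumption A4) implies $0\leqslant\mathcal R_2\leqslant q_K$. Hence $F_t$ is constant along $X^\perp$, and $F_t(y)\leqslant q_W(d)$. Choose $v_t\in X$ with

$$F_t(v_t)\leqslant\min\{q_W(d),\ \inf F_t+t\}.$$

Let $\tilde v_t$ be the point of the segment $[y,v_t]$ at distance $\min\{1,\|v_t-y\|\}$ from $y$. By convexity, $F_t(\tilde v_t)\leqslant q_W(d)$. By A4), every limit point $\tilde v$ of $\tilde v_t$ as $t\downarrow0$ lies in $Z\cap X$ and satisfies $q_K(\tilde v)+\frac12\|B(d-\tilde v)\|^2\leqslant q_W(d)$. Hence $\tilde v=y$. It follows that $v_t\to y$, and then that $\liminf F_t(v_t)\geqslant q_W(d)$. □

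## 4 Convexity Conditions

We can now state the main result.

**Theorem 1.** *Assume A1)–A3) and $\dim U\geqslant2$. The following are equivalent.*

*(a) $\mathcal J_B$ is hereditarily convex.*

*(b) $\mathcal J_{B'}$ is convex whenever $M-B'^{\mathsf T}B'$ is positive semidefinite of rank at most one.*

*(c) $U\subseteq\operatorname{range}C$, and $u\mapsto\mathcal R^*(u)+\frac12u^{\mathsf T}(M^+-C^+)u$ is convex on $U$.*

*(d) $q_C-S_B$ is convex.*

*The implications (c) ⇒ (d) ⇒ (a) hold without the rank assumption and without the growth requirement in A3).*

*Proof.* The implication (a) ⇒ (b) is trivial, and (d) ⇒ (a) follows from Lemma 2 and (4).

*Proof of (b) ⇒ (c), local part.* Suppose that (7) holds with $u\ne0$ and $\operatorname{rank}H\geqslant2$. We claim that $H\preccurlyeq C$.

If not, choose $d$ with $d^{\mathsf T}(H-C)d=2\eta>0$, and consider the open cone

$$\mathcal O=\big\{z:\ u^{\mathsf T}z>0,\ \ (d^{\mathsf T}Hz)^2<\eta\,z^{\mathsf T}Hz\big\}.$$

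Since $\operatorname{rank}H\geqslant2$, some $z$ satisfies $d^{\mathsf T}Hz=0$ and $Hz\neq0$. The second inequality thus defines a nonempty, open, symmetric set. Such a set contains a point with $u^{\mathsf T}z>0$, so $\mathcal O\ne\emptyset$.

For each $z\in\mathcal O$, the functional $\mathcal J_{B_z}$ is convex by (b). From (4) and (9),

$$\liminf_{s\to0}\frac{\Delta_{sd}\mathcal R_0(x_0+z)}{s^2}\geqslant2\eta-\frac{(d^{\mathsf T}Hz)^2}{z^{\mathsf T}Hz+u^{\mathsf T}z}\geqslant\eta. \tag{11}$$

Choose $z_0$ and $\rho>0$ with $[z_0-\rho d,z_0+\rho d]\subset\mathcal O$. For $T>0$, consider the convex function $\varphi(s)=\mathcal R_0(x_0+Tz_0+sd)$ on $[-\rho T,\rho T]$. By (11), $\varphi''\geqslant\eta$ almost everywhere. The increment of a nondecreasing function is at least the integral of its derivative, so $\varphi(s)-\eta s^2/2$ is convex. Therefore

$$\Delta_{\rho Td}\,\mathcal R_0(x_0+Tz_0)\geqslant\eta\rho^2T^2.$$

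By A3), the left side is $o(T^2)$ as $T\to\infty$. This contradiction proves the claim.

*Proof of (b) ⇒ (c), global part.* By Lemma 4 and $\dim U\geqslant2$, the claim gives $\Sigma(u)^+\preccurlyeq C$ for almost every $u\in\Omega$. Taking conjugates, we get $q_{\Sigma(u)}\geqslant q_C^*$ on $U$. Hence $U\subseteq\operatorname{range}C$, and $q_{\Sigma(u)}\geqslant q_{C^+}$ on $U$.

The distributional Hessian of $g-q_{C^+}$ is thus positive semidefinite, so this function is convex on $\Omega$. If $u\in\operatorname{dom}g$, then $tu\in\Omega$ for $0\leqslant t<1$, and $g(tu)\to g(u)$ as $t\uparrow1$. Convexity therefore extends to $\operatorname{dom}g$. By Lemma 1(iii), this is (c).

*Proof of (c) ⇒ (d).* Let $\psi$ be the function in (c), extended by $+\infty$ outside $U$. Then $S_B^*=\psi+q_{C^+}$, so $u=\nabla S_B(x)$ implies $x-C^+u\in\partial\psi(u)$.

Put $h=x-x'$ and $k=\nabla S_B(x)-\nabla S_B(x')\in U$. Monotonicity of $\partial\psi$ gives $k^{\mathsf T}C^+k\leqslant k^{\mathsf T}h$. Since $k\in\operatorname{range}C$,

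$$2k^{\mathsf T}h\leqslant h^{\mathsf T}Ch+k^{\mathsf T}C^+k\leqslant h^{\mathsf T}Ch+k^{\mathsf T}h.$$

Thus $k^{\mathsf T}h\leqslant h^{\mathsf T}Ch$, which says that the gradient of $q_C-S_B$ is monotone. □

By Lemma 1(i), condition (3) implies (d) with $P=0$. Theorem 1 therefore contains the convexity statement of [11] for every seed.

**Corollary 1.** *Assume A1)–A4), and let*

$$Q^\star=A^{\mathsf T}A+\lambda P-\lambda W\succcurlyeq Q. \tag{12}$$

*Condition (d) is equivalent to $Q^\star\succcurlyeq0$. In particular:*

- *if $Q^\star\succcurlyeq0$, then $\mathcal J_B$ is hereditarily convex, and the converse holds when $\dim U\geqslant2$;*
- *if $Q^\star\succ0$, then $\mathcal J_B$ is strongly convex, with modulus at least the smallest eigenvalue of $Q^\star$, and has a unique minimizer.*

*Proof.* Note that $Q^\star=\lambda(C-W)$. By Proposition 1, $W\preccurlyeq C$ implies (d). Conversely, (d) implies $S_B\leqslant q_C$, because $q_C-S_B$ and its gradient vanish at $0$. Proposition 1 then gives $W\preccurlyeq C$. Finally, $\mathcal J_B-q_{Q^\star}$ is convex by (4) and Proposition 1. □

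Existence of minimizers without a null-space assumption was proved in [14, Theorem 1] under a condition of type (3). Convexity alone is enough.

**Proposition 2.** *If $\mathcal J_B$ is convex, then it has a minimizer, and it is coercive exactly when $N:=\operatorname{null}A\cap\operatorname{null}L=\{0\}$.*

*Proof.* Since $\mathcal J_B$ is constant along $N$, it suffices to prove coercivity on $N^\perp$. Otherwise convexity provides $0\ne w\in N^\perp$ with $\mathcal J_B(tw)\leqslant\mathcal J_B(0)$ for all $t\geqslant0$. As $\mathcal R_B\geqslant0$, this forces first $Aw=0$ and then $\mathcal R_B(tw)=0$. Lemma 1(ii) and A2) give $Lw=0$, a contradiction. □

The next two examples show that neither hypothesis of Theorem 1 can be removed.

**Example 1 (rank one).** Let $n=1$, $\mathcal R(x)=\frac23|x|^{3/2}$ and $M>0$. For $x>0$, the slope $u=S_B'(x)$ satisfies $x=u^2+u/M$. Hence

$$S_B''(x)=\frac1{2u+1/M}\leqslant\frac1{2\sqrt x}=\mathcal R''(x).$$

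The even $C^1$ function $\mathcal R_B$ is thus convex for every $B$. With $A=0$, (a) holds and (d) fails.

**Example 2 (fast growth).** Let $n\geqslant2$, $\mathcal R(x)=\frac14\|x\|^4$, $B=I$, $P=0$ and $C=I/2$. We use a formula valid whenever $M'=B'^{\mathsf T}B'\succ0$ and $\mathcal R$ is $C^2$ near the minimizer $v$ defining $S_{B'}(x)$. Differentiating $\nabla S_{B'}(x)=M'(x-v)=\nabla\mathcal R(v)$ gives

$$d^{\mathsf T}\nabla^2S_{B'}(x)d=\min_y\big\{y^{\mathsf T}\nabla^2\mathcal R(v)y+\|B'(d-y)\|^2\big\}. \tag{13}$$

Here $(x-v)^{\mathsf T}v\geqslant0$, so $\|x\|^2\geqslant s:=\|v\|^2$. For $0\prec M'\preccurlyeq I$ we get

$$\nabla^2S_{B'}(x)\preccurlyeq\frac{3s}{1+3s}I\preccurlyeq\big(s+\tfrac12\big)I\preccurlyeq\nabla^2\mathcal R(x)+C.$$

Singular $M'$ follow by passing to the limit, so (a) holds. But $S_B(x)/\|x\|^2\to\frac12$ at infinity, so (d) fails.

### 4.1 Setting the parameter matrix B

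Consider a seed (6). Suppose that $A^{\mathsf T}A$ and $L^{\mathsf T}L$ have a common orthonormal eigenbasis, with eigenvalues $\alpha_i$ and $\ell_i$. This is the case in denoising, and in deblurring with smoothed TV under periodic boundary conditions. Following [11], let $B^{\mathsf T}B$ have eigenvalues $\gamma_i\alpha_i/\lambda$ in this basis, with $\gamma_i\geqslant0$.

For the indices with $\alpha_i>0$, condition (3) reads $\gamma_i\leqslant1$, whereas $Q^\star\succcurlyeq0$ reads

$$\gamma_i\,(\lambda\ell_i-\delta\alpha_i)\leqslant\lambda\ell_i. \tag{14}$$

Each such $\gamma_i$ may therefore exceed one, and it is unrestricted when $\lambda\ell_i\leqslant\delta\alpha_i$. For TV, the unrestricted indices are the low frequencies.

The matrix $W$ is determined by $S_B$ and is monotone in $M$. Hence a choice with $\gamma_i>1$ and $\alpha_i\ell_i>0$ gives a regularizer that no matrix satisfying (3) produces. For seminorms, in contrast, $S_B=S_{W^{1/2}}$, so the criterion admits more matrices but no new regularizers.

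## 5 Convexity for a single parameter matrix

We now ask when the criterion is necessary for the convexity of $\mathcal J_B$ alone. No rank assumption is made in this section.

### 5.1 Underdetermined problems

For a Lipschitz seed, let $\mathcal R^\infty(w)=\lim_{T\to\infty}\mathcal R(Tw)/T$. This is a finite, positively homogeneous convex function.

**Theorem 2.** *Let the seed be Lipschitz, so that $P=0$. Then $\mathcal J_B$ is convex if and only if (d) holds, in each of the following cases.*

*(i) $\mathcal R^\infty$ is differentiable at some $w\in\operatorname{null}B+\operatorname{null}L$.*

*(ii) $m<n$, the matrix $A$ lies outside a Lebesgue null set depending only on $\mathcal R$ and $m$, and $\operatorname{null}A\subseteq\operatorname{null}B$.*

*(iii) The seed has the form (6), some $w\in\operatorname{null}A$ satisfies $L_iw\ne0$ for all $i$, and $B$ is arbitrary.*

Both strategies for choosing $B$ in [11] satisfy the inclusion in (ii), whatever the values of the $\gamma_i$. The hypothesis on $A$ in (iii) holds for almost every $A$ with $m<n$.

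*Proof.* Only necessity needs proof, so let $\mathcal J_B$ be convex.

*Case (i).* The convex functions $\mathcal R(T\,\cdot)/T$ converge pointwise to $\mathcal R^\infty$. Their subgradients at points tending to $w$ therefore converge to $p=\nabla\mathcal R^\infty(w)$ [12, Theorem 24.5]. The subgradient inequalities for $\mathcal R$ at $Tw$ and at $Tw+x$ then give

$$\mathcal R(x+Tw)-\mathcal R(Tw)\to p^{\mathsf T}x\qquad\text{for every }x. \tag{15}$$

Since $S_B(x+Tw)=S_B(x)$, translating (4) shows that

$$x\mapsto q_C(x)+\mathcal R(x+Tw)-\mathcal R(Tw)-S_B(x)$$

is convex. Letting $T\to\infty$ gives (d).

*Case (ii).* The function $\mathcal R^\infty$ is differentiable at almost every unit vector. Let $A$ have independent standard Gaussian entries, and draw $w$ uniformly from the unit sphere of $\operatorname{null}A$. By rotation invariance, $w$ is uniform on the unit sphere of $\mathbb R^n$. Hence, for almost every $A$, the space $\operatorname{null}A$ contains a point of differentiability, and (i) applies.

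*Case (iii).* Here $\mathcal R^\infty=\sum_i\|L_i\,\cdot\|$ is differentiable at the given vector. By (i), it suffices to prove that $\operatorname{null}A\subseteq\operatorname{null}B+\operatorname{null}L$.

Let $\mathcal I$ be the set of indices $i$ for which $L_i$ vanishes on $\operatorname{null}B$, and put $\mathcal R_{\mathcal I}=\sum_{i\in\mathcal I}\phi(\|L_i\,\cdot\|)$. Choose $z\in\operatorname{null}B$ with $L_iz\ne0$ for all $i\notin\mathcal I$. Translate (4) by $Tz$ and apply (15) to $\mathcal R-\mathcal R_{\mathcal I}$. This shows that $q_C+\mathcal R_{\mathcal I}-S_B$ is convex.

The function $\mathcal R_{\mathcal I}$ is Lipschitz and constant along $\operatorname{null}B$. So there is $c\geqslant0$ with

$$\mathcal R_{\mathcal I}(x)\leqslant\mathcal R_{\mathcal I}(v)+c\|B(x-v)\|\qquad\text{for all }x,v. \tag{16}$$

In particular, $\mathcal R_{\mathcal I}-S_B\leqslant c^2/2$. Let $w$ be any vector in $\operatorname{null}A$. The function $t\mapsto(\mathcal R_{\mathcal I}-S_B)(tw)$ is convex on $\mathbb R$, bounded above and zero at $0$. It therefore vanishes identically.

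Choose $v_t$ with $\mathcal R(v_t)+\frac12\|B(tw-v_t)\|^2\leqslant S_B(tw)+1$. By (16),

$$\sum_{i\notin\mathcal I}\phi(\|L_iv_t\|)+\tfrac12\|B(tw-v_t)\|^2\leqslant c\|B(tw-v_t)\|+1.$$

Thus $B(tw-v_t)$ and the vectors $L_iv_t$, $i\notin\mathcal I$, stay bounded. Divide by $t$ and let $t\to\infty$. Since the range of a linear map is closed, there is $w'$ with $Bw'=Bw$ and $L_iw'=0$ for all $i\notin\mathcal I$. Consequently,

$$\mathcal R(w')=\mathcal R_{\mathcal I}(w')=\mathcal R_{\mathcal I}(w)=S_B(w)=S_B(w').$$

Lemma 1(ii) gives $Lw'=0$. Hence $w=(w-w')+w'\in\operatorname{null}B+\operatorname{null}L$. □

### 5.2 Seminorms and Huber penalties

For arbitrary $A$ we look for a point near which $S_B$ has its full curvature and $\mathcal R$ has none. The choice of signs in the next lemma is the one Bang used to solve the plank problem [5]. We write $e_i$ for the coordinate vectors.

**Lemma 5.** *If $T$ is symmetric and $0\preccurlyeq T\prec I$, there is a vector $y$ with $|(Ty)_i|<1<|y_i|$ for all $i$.*

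*Proof.* Let $\mathcal I=\{i:e_i\in\operatorname{range}T\}$. Among the vectors with entries $\pm1$ on $\mathcal I$ and $0$ elsewhere, let $\sigma$ maximize $\sigma^{\mathsf T}T^+\sigma$. Changing one sign cannot increase this quantity, so

$$\sigma_i(T^+\sigma)_i\geqslant(T^+)_{ii}>1\qquad(i\in\mathcal I).$$

There is $w\in\operatorname{null}T$ whose nonzero entries are exactly those outside $\mathcal I$. For large $t$, the vector $y=T^+\sigma+tw$ satisfies $Ty=\sigma$ and $|y_i|>1$ for all $i$. Multiply it by a number slightly smaller than one. □

**Theorem 3.** *Let $A$ be arbitrary and $\mu\geqslant0$. Then $\mathcal J_B-\frac\mu2\|\cdot\|^2$ is convex if and only if $Q^\star\succcurlyeq\mu I$, in each of the following cases.*

*(i) $\mathcal R$ is a seminorm plus $q_P$, and $B$ is arbitrary.*

*(ii) $\mathcal R(x)=\sum_ih_\delta((Lx)_i)$, $L$ has full row rank, and $B$ is arbitrary.*

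*(iii) $\mathcal R(x)=\sum_ih_\delta((Lx)_i)$, where $L$ is the difference matrix of a bipartite graph. Moreover, either $M$ is diagonal, or the graph is a periodic grid with even side lengths and $M$ is a periodic convolution.*

Case (i) uses the argument of [1] for norms. Case (iii) covers denoising, inpainting and periodic deblurring with anisotropic Huber-TV when $B$ is proportional to $A$.

*Proof.* Sufficiency holds because $\mathcal J_B-q_{Q^\star}$ is convex. We prove necessity.

*Case (i).* By Proposition 1, there is a constant $c$ such that

$$\mathcal J_B(td)=\mathcal J_B(0)+ct+t^2q_{Q^\star}(d)+o(t^2)\qquad(t\downarrow0).$$

Convexity along this ray gives $d^{\mathsf T}Q^\star d\geqslant\mu\|d\|^2$.

In the other two cases it suffices to find $x$ and $v$ with

$$Kv=M(x-v),\qquad |(Lv)_i|<\delta<|(Lx)_i|\quad\text{for all }i. \tag{17}$$

Indeed, (17) gives $\mathcal R=q_K$ near $v$. So $v$ is a minimizer both in (2) and in (5) with $d=x$, and $S_B(x)=q_W(x)$. The pair $(x+h,\ v+(K+M)^+Mh)$ also satisfies (17) for small $h$. Hence $S_B=q_W$ near $x$, while $\mathcal R$ is affine there, and $\nabla^2\mathcal J_B(x)=Q^\star$.

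*Case (ii).* The trial points $y=d$ and $y=(1-\varepsilon)d$ in (5) show that $d^{\mathsf T}Wd\leqslant d^{\mathsf T}Kd$, strictly if $Ld\ne0$. Thus $W=\delta^{-1}L^{\mathsf T}TL$ with $0\preccurlyeq T\prec I$.

For $v=(K+M)^+Mx$ we have $Kv=M(x-v)=Wx$. Since $L^{\mathsf T}$ is injective, $Lv=TLx$. Take $y$ from Lemma 5 and solve $Lx=\delta y$.

*Case (iii).* Let $\sigma\in\{\pm1\}^n$ be a two-coloring of the graph. In the periodic case, $\sigma$ is an eigenvector of $M$ and of $K$, with eigenvalues $\beta\geqslant0$ and $\kappa>0$. Take $x=t\sigma$ and $v=\frac\beta{\beta+\kappa}x$, with $2t$ slightly larger than $\delta$.

For diagonal $M$, let $\mathcal I=\{j:M_{jj}>0\}$. Let $v$ minimize $\|Lv\|$ subject to $v_j=\delta\sigma_j/2$ on $\mathcal I$. By truncation we may assume $\|v\|_\infty\leqslant\delta/2$. Then $(Kv)_j=0$ for $j\notin\mathcal I$. For $j\in\mathcal I$ we have $\sigma_j(Kv)_j\geqslant0$, strictly if $j$ has a neighbor in $\mathcal I$. Set

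$$x_j=v_j+(Kv)_j/M_{jj}\quad(j\in\mathcal I),\qquad x_j=\delta\sigma_j\quad(j\notin\mathcal I).$$

Then $Kv=M(x-v)$. Also $\sigma_jx_j\geqslant\delta/2$ for all $j$, with strict inequality at one or both ends of each edge. Hence $|(Lv)_i|\leqslant\delta<|(Lx)_i|$, and multiplying $(x,v)$ by a number slightly smaller than one gives (17). □

### 5.3 Complexity of the general problem

Deciding convexity is known to be hard for quartic polynomials [2]. We show that it is also hard for (1), although $Q^\star\succcurlyeq0$ can be tested in polynomial time.

**Theorem 4.** *Let $\mathcal R(x)=\sum_ih_1((Lx)_i)$. Given integer matrices $A,L,B$ and a positive integer $\lambda$, it is co-NP-hard to decide whether $\mathcal J_B$ is convex. This holds even when $B$ is a multiple of the identity.*

*Proof.* We reduce from Set Splitting, which is NP-complete [9, Problem SP4]. The input consists of $p\geqslant1$ subsets of $\{1,\dots,n\}$, each of size two or three. The question is whether some $\sigma\in\{\pm1\}^n$ is non-constant on every one of them.

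*Construction.* To a set $\{i,j\}$ associate $a=e_i-e_j$. To a set $\{i,j,l\}$ with $i<j<l$ associate $a=e_i+e_j-2e_l$. Call these vectors $a_1,\dots,a_p$. Then $a_k^{\mathsf T}\sigma=0$ if $\sigma$ is constant on the $k$-th set, and $|a_k^{\mathsf T}\sigma|\geqslant2$ otherwise. For $d=(1,2,\dots,n)^{\mathsf T}$ we have $|a_k^{\mathsf T}d|\geqslant1$.

Put $\nu=(8np)^2$, $\Lambda=3\nu+100\nu^2\|d\|^2$ and $\lambda=10\|d\|^2$. Let

$$\mathcal R(x)=\nu\sum_ih_1(x_i)+\sum_kh_1(a_k^{\mathsf T}x),\qquad B=3\sqrt\nu\,I.$$

The factor $\nu$ is obtained by repeating rows of $L$. Form $A$ from $9\nu\|d\|^2-1$ copies of $I$ and $10\Lambda$ copies of each row $(d_ie_j-d_je_i)^{\mathsf T}$, $i<j$. The instance has polynomial size. If $\Pi$ is the orthogonal projector onto $d^\perp$, then

$$C=\big(0.9\,\nu-0.1\|d\|^{-2}\big)I+\Lambda\Pi.$$

*Analysis of the Hessian.* The minimizer $v$ in (2) satisfies $x=v+\nabla\mathcal R(v)/(9\nu)$. This is a bi-Lipschitz correspondence between $x$ and $v$. Since $\|\nabla\mathcal R\|_\infty\leqslant\nu+2p\leqslant2\nu$, we have $\|x-v\|_\infty\leqslant2/9$.

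Call $x$ *regular* if no entry of $Lx$ or $Lv$ has absolute value one. Almost every $x$ is regular, and $\nabla\mathcal J_B$ is Lipschitz. So $\mathcal J_B$ is convex exactly when $C+\nabla^2\mathcal R_B(x)\succcurlyeq0$ at all regular points.

At a regular point put $\theta=d^{\mathsf T}\nabla^2\mathcal R_B(x)d+0.9\,\nu\|d\|^2$. Then

$$d^{\mathsf T}\big(C+\nabla^2\mathcal R_B(x)\big)d=\theta-0.1. \tag{18}$$

In (13), take $y_i=0.9\,d_i$ if $|v_i|<1$ and $y_i=d_i$ otherwise. This gives

$$\theta\geqslant\nu\sum_id_i^2\big(\mathbf 1_{|x_i|<1}+0.9\cdot\mathbf 1_{|v_i|>1}\big)+\sum_k\Big(\mathbf 1_{|a_k^{\mathsf T}x|<1}(a_k^{\mathsf T}d)^2-\mathbf 1_{|a_k^{\mathsf T}v|<1}(a_k^{\mathsf T}y)^2\Big).$$

If the first sum is nonzero, then $\theta\geqslant0.9\,\nu-16n^2p\geqslant1$.

Otherwise $|v_i|<1<|x_i|$ for all $i$, and $y=0.9\,d$. Both $x$ and $v$ are then within $2/9$ of $\sigma=\operatorname{sign}x$ in the maximum norm. Hence $a_k^{\mathsf T}x$ and $a_k^{\mathsf T}v$ are within $8/9$ of $a_k^{\mathsf T}\sigma$. The two indicators of index $k$ thus equal one if $\sigma$ is constant on the $k$-th set, and zero if it is not. So $\theta\geqslant0.19$ unless $\sigma$ splits every set.

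*Case of a splitting vector $\sigma$.* Take $v=0.95\,\sigma$. The corresponding $x$ satisfies

$$\sigma_ix_i\geqslant0.95+\frac{0.95\,\nu-2p}{9\nu}>1.$$

By the preceding estimates, $|a_k^{\mathsf T}x|>1$ and $|a_k^{\mathsf T}v|>1$ for all $k$. So $x$ is regular, $\nabla^2\mathcal R(x)=0$ and $\nabla^2\mathcal R(v)=\nu I$. Formula (13) gives $\theta=0$, and by (18) the functional is not convex.

*Case of no splitting vector.* Now $\theta\geqslant0.19$ at every regular point. Let $E=C-\Lambda\Pi+\nabla^2\mathcal R_B(x)$. The Hessians of $\mathcal R$ and $S_B$ lie between $0$ and $2\nu I$, so $\|E\|\leqslant3\nu$. For $z=t\,d/\|d\|+z'$ with $z'\perp d$, equation (18) gives

$$z^{\mathsf T}(E+\Lambda\Pi)z\geqslant\frac{0.09\,t^2}{\|d\|^2}-6\nu|t|\,\|z'\|+(\Lambda-3\nu)\|z'\|^2=\Big(\frac{0.3\,|t|}{\|d\|}-10\nu\|d\|\,\|z'\|\Big)^2\geqslant0.$$

Hence $\mathcal J_B$ is convex exactly when no splitting vector exists. □

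In these instances $W\succcurlyeq0.9\,\nu I$, so $d^{\mathsf T}Q^\star d<0$. The convex ones among them show that the rank assumption on $L$ in Theorem 3(ii) cannot be dropped.

## 6 Conclusion

We have found the weakest monotone convexity condition for the model of [11], for seeds satisfying A3) and parameter matrices of effective rank at least two. For the usual imaging penalties it replaces $Q$ by the explicit matrix $Q^\star$. For smoothed penalties it admits regularizers that the earlier condition excludes. In the settings of Theorems 2 and 3 it also decides the convexity of each individual functional. For Huber penalties with arbitrary $A$ and $L$, that decision problem is co-NP-hard. Whether the larger parameter range (14) improves restorations in practice remains to be tested.
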